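# Sharp dimension-free rates for the extragradient algorithm under a modulus of regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many steps Korpelevich's extragradient algorithm can need on a monotone, $L$-Lipschitz variational inequality with a prescribed modulus of regularity $\rho$, normalized by $\rho(s)\le s$. For a step size $\alpha$ with $\alpha L<1$ fixed, the distance to the solution set falls from $B$ to below $\varepsilon$ within a constant times
$$\sum_{r\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\},\ r\le B}\ \inf_{0<s\le r}\left(\frac r{\rho(s)}+\frac{s^2}{\rho(s)^2}\right)$$
steps. For every $\rho$ with $\rho(s)\le c_0\alpha Ls$, where $c_0$ is an absolute constant, we construct a problem that needs a constant fraction of this number of steps to reach distance $\varepsilon/8$. Its dimension is finite and depends on the data. Under Tseng's error bound with threshold $\delta$, the initial phase takes $O(B/\delta)$ steps, where the usual Fejér estimate gives $O(B^2/\delta^2)$.

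**Keywords:** Extragradient algorithm; moduli of regularity; error bounds; lower bounds

**MSC2020 Classification:** 47J25, 49J40, 47H05, 65K15

## 1. Introduction

Let $C\subseteq\mathbb R^d$ be closed and convex, and let $T:C\to\mathbb R^d$ be monotone and $L$-Lipschitz. We assume that the solution set
$$S=\{v\in C\mid \langle Tv,u-v\rangle\ge0\text{ for all }u\in C\}$$
of the associated variational inequality is nonempty. For $u^0\in C$ and $0<\alpha<1/L$, Korpelevich [10] proved that the iteration
$$\overline u^k=P_C(u^k-\alpha Tu^k),\qquad u^{k+1}=P_C(u^k-\alpha T\overline u^k)$$
converges to a point of $S$. Throughout, we write
$$q=\alpha L,\qquad\theta=1-q^2,\qquad\varphi(u)=\|u-P_C(u-\alpha Tu)\|.$$

Fix $u^*\in S$ and $B\ge\|u^0-u^*\|$. Following Kohlenbach, López-Acedo and Nicolae [9], we call $\rho:(0,\infty)\to(0,\infty)$ a *modulus of regularity* if
$$\varphi(u)<\rho(s)\quad\text{implies}\quad\operatorname{dist}(u,S)<s$$
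for all $s>0$ and all $u\in C\cap\overline B_B(u^*)$. Since $\min\{\rho(s),s\}$ is again a modulus, we always assume $\rho(s)\le s$. Pischke obtained the following rate.

**Theorem 1** ([12, Theorem 14]). *If $\rho$ is a modulus of regularity, then $\|u^k-u^j\|<2\varepsilon$ for all $k,j\ge\lceil4B^2/(\theta\rho(\varepsilon)^2)\rceil$.*

The quantity behind this theorem is
$$N(\varepsilon)=\min\{k\mid\operatorname{dist}(u^k,S)<\varepsilon\}.$$
Indeed, Fejér monotonicity gives $\|u^k-u^j\|<2\varepsilon$ for $k,j\ge N(\varepsilon)$. The bound on $N(\varepsilon)$ comes from the fact that each step lowers the squared distance to $S$ by at least $\theta\varphi(u^k)^2$.

There is a standard refinement. For $0<\varepsilon\le B$, let $\mathcal R$ be the set of scales $2^j\varepsilon\le B$ with $j\in\{0,1,2,\dots\}$. Counting the steps at each scale separately gives
$$N(\varepsilon)=O\left(\frac1\theta\sum_{r\in\mathcal R}\frac{r^2}{\rho(r)^2}\right).\tag{1}$$
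Estimates of this kind underlie the linear rates of Tseng [14], the Hölder rates of Borwein, Li and Tam [1], and the rates of Liu and Lourenço [11] under general error bounds. We know of no better earlier bound for an arbitrary modulus.

In this note we show that (1) is not optimal in general, and we find the optimal bound. Put
$$H(r)=\inf_{0<s\le r}\left(\frac r{\rho(s)}+\frac{s^2}{\rho(s)^2}\right),\qquad\Lambda=\sum_{r\in\mathcal R}H(r).$$
The choice $s=r$ recovers the summands of (1) up to a factor $2$. Smaller values of $s$ can do much better, because monotonicity lets regularity near $S$ speed up the iteration far from $S$. Theorem 5 gives
$$N(\varepsilon)\le c_1\left(\Lambda+\frac1\theta\ln\frac{BH(\varepsilon)}\varepsilon\right).$$
For every $\rho$ with $\rho(s)\le c_0qs$, Theorem 10 provides an unconstrained problem with modulus $\rho$ and
$$N(\varepsilon/8)\ge c_2\left(\Lambda+\frac1\theta\ln\frac{2B}\varepsilon\right).$$
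The constants $c_0,c_1,c_2$ are absolute. For $q$ bounded away from $1$, both right-hand sides have order $\Lambda$. The restriction on $\rho$ is natural, since $\varphi(u)\le q\operatorname{dist}(u,S)$ in every unconstrained problem. No continuity or monotonicity of $\rho$ is needed.

In particular, the term $B^2/\rho(\varepsilon)^2$ in Theorem 1 can be replaced by a constant multiple of
$$\frac B{\rho(\varepsilon)}+\frac{\varepsilon^2}{\rho(\varepsilon)^2}\ln\frac{2B}\varepsilon .$$
Example 12 shows that this improvement cannot be derived from the Fejér inequality alone.

The upper bound uses the monotonicity of the extragradient residual, due in the constrained case to Cai, Oikonomou and Zheng [2]. The lower bound is built from slow rotations, which are the usual source of lower bounds for such methods [5, 6], and whose direct sums were used by Davis and Yin [3]. In a direct sum all components decay simultaneously. We therefore couple the components so that they decay one after another. To do so we prescribe an orbit and apply Kirszbraun's theorem [8], a device that goes back to Genel and Lindenstrauss [4].

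## 2. Preliminary estimates

Put $F=\alpha T$. For $y\in C$, let $Ay=Fy+\mathcal N_C(y)$, where $\mathcal N_C$ is the normal cone. Then $A$ is monotone and $S=A^{-1}(0)$. If $a\in Ay$, then $y=P_C(y+a-Fy)$, and hence
$$\varphi(y)\le\|a\|.\tag{2}$$
We write $d_k=\operatorname{dist}(u^k,S)$ and
$$b_k=u^k-\overline u^k,\qquad h_k=u^{k+1}-\overline u^k,\qquad w_k=u^k-u^{k+1}=b_k-h_k.$$
The characterization and the nonexpansiveness of $P_C$ give
$$b_k-Fu^k\in\mathcal N_C(\overline u^k),\qquad w_k-F\overline u^k\in\mathcal N_C(u^{k+1}),\qquad\|h_k\|\le q\|b_k\|.\tag{3}$$
In particular,
$$a_{k+1}:=w_k+Fu^{k+1}-F\overline u^k\in Au^{k+1}.$$
By (2), we have $\|b_k\|\le\|a_k\|$ and $\|w_k\|\le2\|a_k\|$ for $k\ge1$.

The first lemma is Korpelevich's inequality at a point that need not be a solution. It is close to [12, Lemma 4], but we retain the sign of the error term.

**Lemma 2.** *For $y\in C$, $a\in Ay$ and $k\ge0$,*
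$$\|u^{k+1}-y\|^2\le\|u^k-y\|^2-2\langle a,\overline u^k-y\rangle-(\|b_k\|-\|h_k\|)^2.$$
*In particular, $\|u^k-v\|$ is nonincreasing for each $v\in S$, and $d_{k+1}^2\le d_k^2-(\|b_k\|-\|h_k\|)^2$.*

*Proof.* By (3), monotonicity and the Lipschitz condition,
$$\begin{aligned}\langle w_k,u^{k+1}-y\rangle&\ge\langle F\overline u^k,h_k\rangle+\langle F\overline u^k,\overline u^k-y\rangle\\&\ge\langle b_k,h_k\rangle-\|b_k\|\|h_k\|+\langle a,\overline u^k-y\rangle.\end{aligned}$$
Insert this into
$$\|u^{k+1}-y\|^2=\|u^k-y\|^2-\|b_k-h_k\|^2-2\langle w_k,u^{k+1}-y\rangle.$$
The remaining claims follow by taking $y\in S$ and $a=0$. ∎

The monotonicity assertion in the next lemma is known [2, 13]. We repeat the calculation because we need its remainder terms.

**Lemma 3.** *The sequence $(\|a_k\|)_{k\ge1}$ is nonincreasing, and $\|a_1\|\le9B$. Every $k\ge1$ satisfies at least one of*
$$d_{k+1}^2\le d_k^2-\tfrac14\|a_k\|^2,\tag{4}$$
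$$\|a_{k+1}\|^2\le(1-\theta/16)\|a_k\|^2.\tag{5}$$

*Proof.* Each of the four numbers
$$\langle a_k-Fu^k,b_k\rangle,\quad-\langle b_k-Fu^k,h_k\rangle,\quad-\langle a_{k+1}-Fu^{k+1},w_k\rangle,\quad\langle Fu^k-Fu^{k+1},w_k\rangle$$
is nonnegative. The terms containing $F$ cancel in their sum, so
$$\begin{aligned}0&\le2\langle a_k,b_k\rangle-2\langle b_k,h_k\rangle-2\langle a_{k+1},w_k\rangle\\&=\|a_k\|^2-\|a_{k+1}\|^2-\|a_k-b_k\|^2-\|h_k\|^2+\|a_{k+1}-w_k\|^2.\end{aligned}$$
Since $\|a_{k+1}-w_k\|\le q\|h_k\|$, we obtain
$$\|a_{k+1}\|^2\le\|a_k\|^2-\|a_k-b_k\|^2-\theta\|h_k\|^2.$$
This proves monotonicity. It also proves (5) if $\|a_k-b_k\|$ or $\|h_k\|$ is at least $\|a_k\|/4$. Otherwise $\|b_k\|-\|h_k\|\ge\|a_k\|/2$, and Lemma 2 gives (4).

Finally, $\varphi$ is $3$-Lipschitz on $C$ and vanishes at $u^*$. Thus $\|a_1\|\le3\|b_0\|\le9B$. ∎

The key observation is that a small residual forces steady progress towards $S$.

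**Lemma 4.** *Let $k\ge1$ and $0<s\le d_k/2$. Put $\delta=\rho(s)$ and $n=\lceil16s/\delta\rceil$. If $\|a_k\|\le d_k/(8n)$, then*
$$d_{k+n}\le d_k-n\delta/16.$$

*Proof.* Put $\lambda=2d_k/\delta$. A variational inequality with a strongly monotone Lipschitz map has a solution [7]. Applying this to $y\mapsto Fy+(y-u^k)/\lambda$, we find $y\in C$ with
$$a:=(u^k-y)/\lambda\in Ay.$$
Let $\ell=\|u^k-y\|$. For $v\in S$, monotonicity gives $\langle u^k-y,y-v\rangle\ge0$, and therefore
$$\ell^2+\|y-v\|^2\le\|u^k-v\|^2.$$
Hence $\ell\le d_k$ and $y\in\overline B_B(u^*)$. By (2), $\varphi(y)\le\|a\|\le\delta/2$, so $\operatorname{dist}(y,S)<s$. It follows that $\ell\ge d_k/2$ and $\|a\|\ge\delta/4$.

For $k\le l<k+n$, Lemma 3 gives
$$\|\overline u^l-u^k\|\le2n\|a_k\|\le d_k/4\le\ell/2.$$
Consequently $\langle a,\overline u^l-y\rangle\ge\|a\|\ell/2$. Summing Lemma 2 over these $l$ yields $\|u^{k+n}-y\|^2\le\ell^2-n\|a\|\ell$. Thus
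$$d_{k+n}\le\ell-\frac{n\|a\|}2+s\le d_k-\frac{n\delta}8+s\le d_k-\frac{n\delta}{16}.\qquad∎$$

## 3. Sharp rates of convergence

We will use that $H\ge2$ and that
$$\sigma(r):=\frac r{H(r)}=\sup_{0<s\le r}\left(\frac1{\rho(s)}+\frac{s^2}{r\rho(s)^2}\right)^{-1}$$
is nondecreasing in $r$.

### 3.1. An upper bound

**Theorem 5.** *There is an absolute constant $c_1$ with the following property. Let $T$ be monotone and $L$-Lipschitz, let $0<\alpha L<1$, and let $\rho$ be a modulus of regularity with $\rho(s)\le s$. Then, for $0<\varepsilon\le B$,*
$$N(\varepsilon)\le c_1\left(\Lambda+\frac1\theta\ln\frac{BH(\varepsilon)}\varepsilon\right)\le\frac{2c_1}\theta\Lambda.$$

*Proof.* Every index $1\le k<N(\varepsilon)$ satisfies $r\le d_k<2r$ for some $r\in\mathcal R$. Fix $r$, and choose $s\le r$ such that $\delta=\rho(s)$ satisfies
$$\frac r\delta+\frac{s^2}{\delta^2}\le2H(r).$$
Let $n=\lceil16s/\delta\rceil\le17s/\delta$. We divide the indices at this scale into three classes.

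*(i) Indices with $\|a_k\|\le r/(8n)$.* These form an interval, because $d_k$ and $\|a_k\|$ are nonincreasing. Since $d_k\ge s$, each of them satisfies
$$\delta\le\varphi(u^k)\le\|a_k\|\le\frac{r\delta}{128s}.$$
Hence $s\le d_k/2$, and Lemma 4 applies. The distance drops by less than $r$ within the interval, so the interval has at most $16r/\delta+n\le33r/\delta$ elements.

*(ii) Indices with $\|a_k\|>r/(8n)$ that satisfy (4).* Each lowers $d_k^2<4r^2$ by at least $r^2/(256n^2)$. There are therefore at most $1024n^2$ of them.

These two classes together have $O(H(r))$ elements.

*(iii) The remaining indices.* These satisfy (5) and
$$\|a_k\|>\frac r{8n}\ge\frac\delta{136}\ge\frac{\sigma(r)}{272}\ge\frac{\sigma(\varepsilon)}{272}.$$
The last bound does not depend on $r$. By Lemma 3, the number of such indices over all scales together is at most
$$1+\frac{32}\theta\ln\frac{2448B}{\sigma(\varepsilon)}.$$

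Adding the counts proves the first inequality. The second follows from $\ln(B/\varepsilon)\le|\mathcal R|\le\Lambda/2$ and $\ln H(\varepsilon)\le\Lambda/2$. ∎

**Remark 6.** Theorem 5 also holds, with $\theta=1$, for the proximal point iteration $u^{k+1}=(I+A)^{-1}u^k$ of a maximal monotone operator with a zero. Here $\varphi(u)=\|u-(I+A)^{-1}u\|$. Set $\overline u^k=u^{k+1}$, $h_k=0$ and $a_{k+1}=b_k=w_k$. Then (2) follows from the nonexpansiveness of the resolvent, and Lemmas 2 and 3 follow from the monotonicity of $A$. The rest of the argument is unchanged.

### 3.2. A lower bound

In this subsection, $\rho:(0,\infty)\to(0,\infty)$ is any function with $\rho(s)\le c_0qs$, where $c_0$ is a sufficiently small absolute constant. Then $H\ge(c_0q)^{-2}$. All constants implicit in $O(\cdot)$ are absolute.

We first pass to well-separated scales. Put $K=2^{12}$.

**Lemma 7.** *There are $R_1>\dots>R_J$ in $\mathcal R$ such that*
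$$R_{j+1}\le R_j/K,\qquad\sigma(R_{j+1})\le\sigma(R_j)/K,\qquad\sum_{j=1}^JH(R_j)\ge\frac\Lambda{3K^2}.$$

*Proof.* Select a scale $R$ with largest $H(R)$. Discard all $R'$ for which $R'/R$ or $\sigma(R')/\sigma(R)$ lies in $(1/K,K)$, and repeat with the remaining scales. Since $\sigma$ is nondecreasing, the selected scales have both separation properties.

In one round, at most $23$ scales satisfy the first condition, and each has $H(R')\le H(R)$. A scale satisfying the second has
$$R'=\sigma(R')H(R')<KR\qquad\text{and}\qquad H(R')<KR'/\sigma(R).$$
As the scales are dyadic, these contribute at most $2K^2H(R)$ in total. Each round thus removes at most $3K^2H(R)$ from $\Lambda$. ∎

To a scale $R$ we attach the parameters
$$r=R/4,\qquad\omega=8/\sqrt{H(R)}\le8c_0q,\qquad D=\lceil1/\omega\rceil,\qquad n=\lfloor1/(200\omega^2)\rfloor.$$
We regard $\mathbb C^D$ as a real Euclidean space. Let $\Xi$ be the diagonal matrix with entries $\xi_m=1+m/D$ for $0\le m<D$. Define
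$$g(t)=\max\left\{\omega^2t+\min\{qt/4,\ \omega^2r\},\ 5\omega^2t\right\}+\frac q4(t-r)_+$$
and
$$G_Rz=i\omega\Xi z+g(\|z\|)\frac z{\|z\|},\qquad G_R0=0.$$

The slopes of $g$ lie between $\omega^2$ and $5\omega^2+q/2$. Hence $G_R$ is $\omega^2$-strongly monotone and $(2\omega+5\omega^2+q/2)$-Lipschitz. Its two summands are orthogonal, so
$$\|G_Rz\|\ge\max\{\omega\|z\|,\ g(\|z\|)\}.\tag{6}$$
On the shell $r/4\le\|z\|\le r$, it coincides with the linear map $5\omega^2I+i\omega\Xi$.

Write $r_j,\omega_j,D_j,n_j$ for the parameters of $R_j$. On $X=\bigoplus_j\mathbb C^{D_j}$, put $G=\bigoplus_jG_{R_j}$ and $\Omega=\bigoplus_j\omega_jI$. The next lemma says how strongly the blocks may be coupled.

**Lemma 8.** *Let $f:X\to X$ satisfy $f(0)=0$ and*
$$\|\Omega^{-1}(f(x)-f(y))\|\le\|\Omega(x-y)\|\qquad\text{for all }x,y\in X.\tag{7}$$
*Then $F=G+f$ is monotone and $q$-Lipschitz, $F0=0$, and $\|Fx\|\ge\rho(s)$ whenever $\|x\|\ge s>0$.*

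*Proof.* We have $\langle Gx-Gy,x-y\rangle\ge\|\Omega(x-y)\|^2$. By (7), the right-hand side also bounds $|\langle f(x)-f(y),x-y\rangle|$. Thus $F$ is monotone. With $\bar\omega=\max_j\omega_j$, its Lipschitz constant is at most $2\bar\omega+6\bar\omega^2+q/2\le q$.

By (6) and (7), $\|f(x)\|\le\bar\omega\|\Omega x\|\le\|Gx\|/2$. It remains to show that $\|x\|\ge s$ implies $\|Gx\|\ge2\rho(s)$. Write $x=x'+x''$, where $x'$ consists of the blocks with $R_j\ge s$ and $x''$ of the others. One of the two parts has norm at least $s/2$.

Suppose that $\|x''\|\ge s/2$. Since $\sum_{R_j<s}r_j^2\le s^2/9$, the last term of $g$ and the triangle inequality give
$$\|Gx\|\ge\frac q4\left(\frac s2-\frac s3\right)\ge2\rho(s).$$

Now suppose that $\|x'\|\ge s/2$. For $R_j\ge s$, the definition of $H(R_j)$ shows that
$$\rho(s)\le\frac{\sqrt2\,s}{\sqrt{H(R_j)}}\le\frac{\omega_js}4\qquad\text{or}\qquad\rho(s)\le\frac{2R_j}{H(R_j)}=\frac{\omega_j^2r_j}8.$$
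In either case, (6) and $4\rho(s)/s\le q/4$ give
$$\|G_{R_j}z\|\ge4\rho(s)\min\{1,\|z\|/s\}.$$
Summing squares, we obtain $\|Gx\|\ge4\rho(s)\min\{1,\|x'\|/s\}\ge2\rho(s)$. ∎

Next we show that a small forcing term keeps a block from decaying until any prescribed time $t$. For $n$ further steps, the position of the block then determines the time in a Lipschitz manner. This will allow it to supply the forcing for all smaller blocks.

**Lemma 9.** *Fix a scale $R$ and an integer $t\ge0$. There are sequences $z^k,\overline z^k,e^k\in\mathbb C^D$ with*
$$\overline z^k=z^k-G_Rz^k-e^k,\qquad z^{k+1}=z^k-G_R\overline z^k-e^{k+1}\tag{8}$$
*and $\|z^0\|\le r$ that have the following properties. Here $Z_0=\{z^0\}$ and $Z_k=\{z^k,\overline z^{k-1}\}$ for $k\ge1$.*

*(a) We have $e^k=0$ for $k\ge t$. For all $k<l$,*
$$\|e^k-e^l\|\le27\omega^2r\min\{1,\omega(l-k)\}.$$

*(b) If $t\le k<t+n$ and $v\in Z_k$, then $\|v\|\ge r/2$. Moreover, for all $l>k$ and $v'\in Z_l$,*
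$$\|v-v'\|\ge\frac r{100}\min\{1,\omega(l-k)\}.$$

*Proof.* Put $\tau_m=5\omega^2+i\omega\xi_m$ and $\mu_m=1-\tau_m+\tau_m^2$. As long as $z^k$ and $\overline z^k$ lie in the shell, (8) gives
$$z_m^{k+1}=\mu_mz_m^k+\tau_me_m^k-e_m^{k+1}.\tag{9}$$
Since $\log\mu_m=-\tau_m+\tau_m^2/2+O(\omega^3)$, for small $c_0$ we can write
$$\mu_m=\zeta_m\exp(-\omega^2\nu_m),\qquad\zeta_m=\exp(-i\omega\xi_m),\qquad\operatorname{Re}\nu_m\ge5,\quad|\nu_m|\le8.\tag{10}$$

Define
$$z_m^0=\frac{3r}{4\sqrt D},\qquad\chi_k=\min\{1,\omega(t-k)_+\},\qquad e_m^k=\chi_k\,\zeta_m^k\,\frac{\mu_m-\zeta_m}{\zeta_m-\tau_m}\,z_m^0.$$
The fraction has modulus at most $9\omega^2$. Also $|\chi_k\zeta_m^k-\chi_l\zeta_m^l|\le\min\{2,3\omega(l-k)\}$. This proves (a).

Consider first the solution of (8) with $G_R$ replaced by its linear form on the shell. If $\chi$ were identically $1$, then (9) would give $z_m^k=\zeta_m^kz_m^0$. Before time $t$, at most $1/\omega+1$ steps involve a value of $\chi$ below $1$, and each contributes an error $O(\omega^2|z_m^0|)$. Since $|\mu_m|\le1$,
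$$|z_m^k-\zeta_m^kz_m^0|=O(\omega|z_m^0|)\qquad(k\le t).$$
After time $t$ we have $z_m^k=\mu_m^{k-t}z_m^t$, and $|\mu_m|^{2n}\ge e^{-0.08}$. Therefore
$$\frac{2r}{3\sqrt D}\le|z_m^k|\le\frac{4r}{5\sqrt D}\qquad(0\le k\le t+2n).\tag{11}$$
For $k<t+2n$, the recursion also gives
$$\|\overline z^k-z^k\|=O(\omega r),\qquad\|\overline z^k-z^{k+1}\|=O(\omega^2r).\tag{12}$$
All these points thus lie in the shell, so they solve (8) itself. We continue the sequences by (8). The first claim of (b) follows from (11) and (12).

For the second claim, suppose first that $l\le t+2n$. Put $x=\omega(l-k)$, so that $\omega\le x\le1/(100\omega)\le D/100$. We claim that
$$\left(\frac1D\sum_m|1-\exp(-ix\xi_m)|^2\right)^{1/2}\ge\frac14\min\{1,x\}.\tag{13}$$
For $x\le3$, each modulus is at least $2\min\{\sin(x/2),\sin3\}$, which suffices. For $3<x\le D/100$, summing the geometric series gives
$$\left|\frac1D\sum_m\exp(-ix\xi_m)\right|\le\frac1{D\sin(x/(2D))}\le0.7.$$
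The mean square in (13) is then at least $0.6$, which proves (13).

By (10),
$$|\mu_m^{l-k}-\exp(-ix\xi_m)|\le8\omega x\le0.08\min\{1,x\}.$$
Together with (11) and (13), this gives $\|z^k-z^l\|\ge\frac r9\min\{1,x\}$. By (12), passing to $v,v'$ changes the distance by $O(\omega^2r)$. As $x\ge\omega$, the claim follows for small $c_0$.

Now suppose that $l>t+2n$. From time $t$ on, (8) is the extragradient iteration for $G_R$, so the norms of its iterates are nonincreasing by Lemma 2. Moreover,
$$\|z-G_Rz\|^2=(\|z\|-g(\|z\|))^2+\omega^2\|\Xi z\|^2\le(1+4\omega^2)\|z\|^2.$$
Using (10), $k<t+n$ and $5\omega^2n\ge1/50$, we get
$$\|v'\|\le(1+2\omega^2)\|z^{t+2n}\|\le(1+2\omega^2)e^{-1/50}\|z^k\|.$$
Hence $\|v\|-\|v'\|\ge\frac23(1-e^{-1/50})r-O(\omega^2r)\ge r/100$. ∎

**Theorem 10.** *There are absolute constants $c_0,c_2>0$ with the following property. Let $0<\alpha L<1$ and $0<\varepsilon\le B$, and let $0<\rho(s)\le c_0\alpha Ls$ for all $s>0$. Then there exist a dimension $d$, a monotone $L$-Lipschitz map $T$ on $C=\mathbb R^d$ with $S=\{0\}$, and a point $u^0$ with $\|u^0\|\le B$, such that $\rho$ is a modulus of regularity on all of $\mathbb R^d$ and*
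$$N(\varepsilon/8)\ge c_2\left(\Lambda+\frac1\theta\ln\frac{2B}\varepsilon\right).$$
*If $\Lambda$ is replaced by $\max_{r\in\mathcal R}H(r)$, then $d\le2$ suffices.*

*Proof.* It is enough to attain each of the two terms by some example.

For the second term, take $Fx=qx$ on $\mathbb R$ and $u^0=B$. Then $\rho$ is a modulus, and $u^k=(1-q(1-q))^kB\ge e^{-2\theta k}B$.

For the first term, use the space $X$ above. Put $t_1=0$ and $t_{j+1}=t_j+n_j$, and apply Lemma 9 to block $j$ with $t=t_j$. Assemble the resulting sequences into $u^k,\overline u^k,E^k\in X$. Then $\|u^0\|\le\sum_jr_j\le B$.

Let $U_0=\{u^0\}$ and $U_k=\{u^k,\overline u^{k-1}\}$ for $k\ge1$. We prescribe
$$f=E^k\ \text{ on }U_k,\qquad f(0)=0.$$
We check that these data satisfy (7), which also shows that they are consistent.

Two points of the same $U_k$ receive the same value. So let $x\in U_k$ and $y\in U_l$ with $k<l$. If $k\ge t_{J+1}$, both values vanish. Otherwise $t_j\le k<t_{j+1}$ for some $j$, and the first $j$ blocks of both $E^k$ and $E^l$ vanish. Since $\omega_j^2r_j=16\sigma(R_j)$, Lemma 7 gives, for $j'>j$,
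$$\omega_{j'}^2r_{j'}\le K^{j-j'}\omega_j^2r_j,\qquad\omega_{j'}r_{j'}\le K^{j-j'}\omega_jr_j.$$
Applying Lemma 9(a) to the later blocks and Lemma 9(b) to block $j$, we obtain
$$\begin{aligned}\|\Omega^{-1}(E^k-E^l)\|&\le27\sum_{j'>j}\min\{\omega_{j'}r_{j'},\ \omega_{j'}^2r_{j'}(l-k)\}\\&\le\frac{27}{K-1}\,\omega_jr_j\min\{1,\omega_j(l-k)\}\\&\le\|\Omega(x-y)\|.\end{aligned}$$
To compare $x$ with the origin, take $l$ so large that $E^l=0$. The second line is at most $\omega_jr_j/2$, and this is at most $\|\Omega x\|$ by Lemma 9(b).

Kirszbraun's theorem [8] states that a nonexpansive map from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space. We apply it to $\Omega x\mapsto\Omega^{-1}f(x)$. This extends $f$ to $X$ and preserves (7).

Put $T=(G+f)/\alpha$. By Lemma 8, $T$ is monotone and $L$-Lipschitz, $S=\{0\}$, and $\rho$ is a modulus on $X$. By (8), the points $u^k,\overline u^k$ are exactly its extragradient iterates. For $t_j\le k<t_{j+1}$ we have $\|u^k\|\ge r_j/2\ge\varepsilon/8$. Therefore
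$$N(\varepsilon/8)\ge\sum_jn_j\ge\frac1{25600}\sum_jH(R_j),$$
and Lemma 7 gives the required bound.

For the last assertion, take a single scale $R$ maximizing $H$, with $D=1$ and $f=0$. The proofs of Lemma 8 and of (11) do not depend on the choice of $D$. With $t=0$, they give a planar example with $N(\varepsilon/8)\ge n\ge H(R)/25600$. ∎

If $\rho(s)/s$ is nondecreasing, then
$$\frac{r^2}{\rho(r)^2}\le H(r)\le\frac{2r^2}{\rho(r)^2}.$$
So for fixed $q$, the classical estimate (1) is sharp for all such moduli covered by Theorem 10, in the sense of that theorem.

Two points remain open. As $q\to1$, the bounds of Theorems 5 and 10 differ by the additive term $\theta^{-1}\ln H(\varepsilon)$. We also do not know whether a fixed dimension suffices to attain the full sum $\Lambda$ for every modulus.

### 3.3. Tseng's error bound

Tseng's condition [14], with threshold $\delta>0$ and constant $\eta\ge1$, requires that
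$$\varphi(u)\le\delta\quad\text{implies}\quad\operatorname{dist}(u,S)\le\eta\varphi(u)\qquad(u\in C).\tag{14}$$
It holds for suitable $\delta,\eta$ when, for example, $T$ is affine and $C$ is polyhedral. As noted in [12], it gives the modulus $\min\{\delta,s/\eta\}$. For this modulus, the sum in (1) is at least of order $B^2/\delta^2$.

**Corollary 11.** *Under the assumptions of Theorem 5,*
$$N(\varepsilon)=O\left(\frac1\theta\left(\frac B{\rho(\varepsilon)}+\frac{\varepsilon^2}{\rho(\varepsilon)^2}\ln\frac{2B}\varepsilon\right)\right).$$
*If (14) holds, then*
$$N(\varepsilon)=O\left(\frac1\theta\left(\frac B\delta+\eta^2\ln\frac{2B}\varepsilon\right)\right).$$
*For fixed $q$ and $B\ge2\varepsilon$, both bounds are attained up to constant factors in the plane, provided that $\varepsilon/\rho(\varepsilon)$, respectively $\eta$, is at least $\max\{2,1/q\}$. For the first bound, only the value $\rho(\varepsilon)$ of the modulus is prescribed.*

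*Proof.* For the first bound, take $s=\varepsilon$ in each $H(r)$. For the second, take $s=\min\{r,\eta\delta\}$, which gives $H(r)\le r/\delta+2\eta^2$.

For sharpness, work in $\mathbb C$ with $u^0=B$, and let $P$ be the projection onto the disc of radius $2\delta$ about $0$. The maps $Fz=iz/\eta$ and $Fz=P(z/\eta)$ are monotone and $q$-Lipschitz, and both satisfy (14). The first gives
$$|u^k|\ge(1-\eta^{-2})^{k/2}B\ge e^{-k/\eta^2}B.$$
The second gives $|u^k|\ge B-2k\delta$. This proves sharpness of the second bound. Sharpness of the first follows by taking $\delta=\rho(\varepsilon)$ and $\eta=\varepsilon/\delta$. ∎

The improvement needs monotonicity at points that are not solutions, such as the point $y$ in Lemma 4.

**Example 12.** With $P$ as above and $\eta\ge1/q$, let $Fz=iP(z/\eta)$ on $\mathbb C$. This map is $q$-Lipschitz, has $S=\{0\}$ and satisfies (14). It is not monotone, but $\langle Fz,z\rangle=0$ for all $z$. Consequently
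$$|u^{k+1}|^2=|u^k|^2-|Fu^k|^2+|Fu^k-F\overline u^k|^2.$$
The Fejér inequality $|u^{k+1}|^2\le|u^k|^2-\theta\varphi(u^k)^2$ therefore holds, and so do the bounds of Theorem 1 and (1). On the other hand, $|u^{k+1}|^2\ge|u^k|^2-4\delta^2$. Starting from $u^0=B$, we obtain
$$N(\varepsilon)\ge\frac{B^2-\varepsilon^2}{4\delta^2}.$$
Thus no argument using only the Fejér inequality and the modulus can remove the quadratic dependence on $B/\delta$.

## References

[1] J.M. Borwein, G. Li, and M.K. Tam. Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity. arXiv:1510.06823, 2015.

[2] Y. Cai, A. Oikonomou, and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.

[3] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. arXiv:1406.4834, 2014.

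[4] A. Genel and J. Lindenstrauss. An example concerning fixed points. *Israel Journal of Mathematics*, 22:81–86, 1975.

[5] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057, 2020.

[6] G. Gu and J. Yang. Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495, 2019.

[7] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

[8] M.D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77–108, 1934.

[9] U. Kohlenbach, G. López-Acedo, and A. Nicolae. Moduli of regularity and rates of convergence for Fejér monotone sequences. *Israel Journal of Mathematics*, 232:261–297, 2019.

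[10] G.M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i matematicheskie metody*, 12(4):747–756, 1976.

[11] T. Liu and B.F. Lourenço. Convergence analysis under consistent error bounds. arXiv:2008.12968, 2020.

[12] N. Pischke. On Korpelevich's extragradient algorithm. Manuscript dated June 7, 2023.

[13] Q. Tran-Dinh and N. Nguyen-Trung. Revisiting extragradient-type methods, Part 1: Generalizations and sublinear convergence rates. arXiv:2409.16859, 2024.

[14] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, 60:237–252, 1995.
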